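# High-gain Limits and Hidden Nullspace Forces in Latent PD+ Control of Lagrangian Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Latent PD+ controllers act on high-dimensional Lagrangian systems through a learned encoder, and their known guarantees concern latent and projected errors. This paper determines how far these guarantees extend to the full state when the encoder Jacobian has an error of size $\varepsilon$. We consider smooth fully actuated systems, references in the image of the decoder, zero initial latent error, and gains scaled by a common factor $k\to\infty$. On a finite horizon where the reference neither stops nor crosses itself, we identify exactly the limit motions with $k\varepsilon^2\le\mu$: their nullspace force ranges over an explicit ball of radius $\frac\mu2\|\dot q\|_M$. Every smooth motion above the latent reference occurs for some $\mu$, with encoders that converge to the nominal one and coincide with it near all training samples. In this regime, convergence of the encoders in $C^{1,\beta}$ excludes such forces if and only if $\beta\ge\frac12$. For periodic references that trace an embedded closed curve, the deviation can be made permanent. Our constructions range over smooth encoders and are not tied to a network architecture.

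## I. Introduction

Reduced-order models make model-based control possible for mechanical systems with many degrees of freedom. An autoencoder supplies a few latent coordinates, and a structure-preserving model in these coordinates admits classical control designs [2, 3].

Friedl et al. [1] recently proposed a PD+ tracking law in the latent space of a reduced-order Lagrangian neural network (RO-LNN). They established local exponential input-to-state stability (ISS) in the latent space and on the embedded submanifold. Their Conjecture 1 extends this to the original system, with additional nullspace disturbances that they expect the training loss to keep small. These disturbances are not quantified, yet their size decides what such an extension can guarantee.

Other works address the passage from latent to full-order guarantees. Lutkus et al. transfer latent Lyapunov certificates up to the kernel of the encoder [4]. For linear plants and autoencoders, they obtain full-order stabilization from a multi-step reconstruction loss [5]. Mootz et al. [6] transfer safety certificates using contraction of the discarded coordinates, and Pabon et al. [7] derive full-order error tubes for nonlinear reduced models with linear encoders. In task-space regulation, small Jacobian errors are known to be tolerable [8]. To our knowledge, no previous result determines which full-order motions a nonlinear encoder error can cause, or how they depend on the gain.

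In this paper, we answer both questions for the control law of [1] in the high-gain limit. The encoder Jacobian enters this law twice, once to measure the velocity and once to lift the torque. An oscillating Jacobian error is therefore squared and acts as an anisotropic drag of size $k\varepsilon^2$. When the reference moves, this drag pushes the system sideways while the latent error tends to zero.

Our constructions adapt the corrugations of Nash and Kuiper [9, 10]. The Hölder exponent $\frac12$ is also critical in an isometric embedding problem [11]. Effective forces generated by fast oscillations are classical [12, 13]. Closest in method, Bressan and Rampazzo [14] describe oscillating constraints by a differential inclusion. Their quadratic forces require a curved foliation, whereas ours appear even in flat, decoupled systems. Our regularity result uses Young's integral [15].

Under the standing assumptions of Sec. II, our contributions are:

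1. the exact set of limit motions for references that neither stop nor cross themselves, with matching upper and lower error bounds of order $k\varepsilon^2$ when the zero dynamics are exponentially stable (Sec. III-A to III-C);
2. the sharp encoder regularity $C^{1,1/2}$ that removes the effect when $k\varepsilon^2$ is bounded (Sec. III-D);
3. for embedded periodic references, encoders with identical data loss that produce either practical full-order tracking or a prescribed permanent deviation (Sec. IV).

## II. Preliminaries

### A. Lagrangian Systems in Adapted Coordinates

We consider a fully actuated system

$$M(q)\ddot q+\Gamma(q,\dot q)=\tau,\qquad q=(x,y)\in\mathbb R^d\times\mathbb R^m,\quad m\ge1. \tag{1}$$

The inertia $M$ is smooth and positive definite. The smooth term $\Gamma$ collects Coriolis, damping and potential forces.

The coordinates are adapted to a nominal autoencoder, with encoder $\rho_0(q)=x$ and decoder $\varphi(x)=(x,0)$. For the constrained autoencoders of [1, 3], such coordinates exist globally, because each encoder layer is an affine projection followed by a diffeomorphism. We set $J=d\rho_0=(I\;\;0)$ and $W=JM^{-1}J^\top$.

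Subscripts $x$ and $y$ denote blocks. Besides the Euclidean norm $|\cdot|$, we use

$$\|v\|_M^2=v^\top Mv,\qquad \|F\|_*^2=F^\top M^{-1}F,\qquad \|a\|_{\mathcal V}^2=a^\top M_{yy}^{-1}a .$$

Restricting a covector to $\mathcal V=\ker J$ gives $\|F_y\|_{\mathcal V}\le\|F\|_*$.

The *nullspace momentum* of a curve is $p=(M\dot q)_y$. Its *nullspace force* is $\Delta[q]=(M\ddot q+\Gamma)_y$. For a smooth function $f$, we have

$$\dot p=f(q,\dot q)+\Delta[q],\qquad \dot y=M_{yy}^{-1}(p-M_{yx}\dot x), \tag{2}$$

and a Schur complement gives

$$\|\dot q\|_M^2=\|p\|_{\mathcal V}^2+\dot x^\top W^{-1}\dot x . \tag{3}$$

The reference $q_d=(x_d,0)$ is smooth, with $x_d,\dot x_d,\ddot x_d$ bounded. It is *simple* on $[0,T]$ if $x_d$ is injective there and $\dot x_d\ne0$. A *lift* is a curve of the form $(x_d(t),y(t))$. The equation $\Delta[q]=0$ for lifts defines the *zero dynamics*.

### B. Encoders and the Latent PD+ Law

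The controller uses an encoder $\rho=\rho_0+h$, where $h$ is smooth and $h(x,0)=0$. The latter condition is the projection property $\rho\circ\varphi=\mathrm{id}$. The *encoder error* is

$$\varepsilon=\sup_q\ \sup_{\|v\|_M=1}|dh_q\,v| .$$

With the latent error $\check e=\rho(q)-x_d$, the control law of [1] reads

$$\tau=d\rho^\top(\check\tau_{\rm FF}+w),\qquad w=-k(\dot{\check e}+P\check e). \tag{4}$$

The matrix $P\succ0$ is fixed, so the gains are $\check K_d=kI$ and $\check K_p=kP$. Any pair of positive definite gains scaled by a common factor takes this form after a linear change of latent coordinates. The feedforward $\check\tau_{\rm FF}$ comes from a fixed smooth latent model, exact or learned. We use only its boundedness on bounded sets of states.

Writing $\dot h=dh\,\dot q$, we define

$$F=dh^\top(\check\tau_{\rm FF}+w),\qquad s=\dot x-\dot x_d+P\check e .$$

In closed loop, $\Delta[q]=F_y$ and $w=-k(s+\dot h)$.

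A *run* is a solution of (1) and (4) with $\check e(0)=\dot{\check e}(0)=0$. Constants $c,C>0$ may change from line to line and never depend on $k$.

## III. Nullspace Forces under High Latent Gains

### A. Closed-loop Estimates

We first show that the nullspace force is of order $k\varepsilon^2$ rather than $k\varepsilon$, up to a term of order $\varepsilon$.

**Proposition 1 (Closed-loop bounds).** *Fix a ball of states centered at the origin and a number $\bar\mu$. Let $k$ be large and $k\varepsilon^2\le\bar\mu$, and set $\iota=|s(0)|+|\check e(0)|$. As long as a solution stays in the ball,*

$$\begin{aligned}|s|+|w|/k&\le C(\iota e^{-ckt}+\varepsilon+1/k),\\ |\check e|+|\dot{\check e}|+|x-x_d|+|\dot x-\dot x_d|&\le C(\iota e^{-ct}+\varepsilon+1/k),\\ |F|&\le C(k\varepsilon\iota e^{-ckt}+\varepsilon+k\varepsilon^2),\end{aligned} \tag{5}$$

*with constants independent of $h$ and $t$. For a run, $\iota=O(\varepsilon)$, so that $s=O(k^{-1/2})$, $F=O(1)$ and*

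$$\dot s=Ww+O(1). \tag{6}$$

*Proof.* On the ball, $|dh|\le C\varepsilon$ and $|h|\le C\varepsilon|y|$. Equations (1) and (4) give

$$\dot s=(W+JM^{-1}dh^\top)w+O(1).$$

Since $W$ is uniformly positive definite and $\varepsilon$ is small,

$$s^\top\dot s\le-ck|s|^2+C(1+k\varepsilon)|s| .$$

This proves the first line of (5). The second follows from $\dot{\check e}=-P\check e+s+\dot h$ and $x-x_d=\check e-h$. The third follows from $|F|\le C\varepsilon(1+|w|)$. For a run, $s(0)=-\dot h(0)=O(\varepsilon)$. Hence $dh^\top w$ is bounded, which gives (6). ∎

**Corollary 1 (Compactness).** *Consider runs with $k_j\to\infty$ and $k_j\varepsilon_j^2$ bounded that stay in a fixed ball on $[0,t_j]$, where $t_j\to t_*<\infty$. A subsequence converges in $C^1[0,t_*]$ to a lift $q$ with Lipschitz velocity. Along it, the states at $t_j$ converge to the state of $q$ at $t_*$, and $F_j$ converges weakly-$*$ to some $F$ with $\Delta[q]=F_y$.*

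*Proof.* Apply Proposition 1 on a larger ball. There, $p_j$ is uniformly Lipschitz and $(x_j-x_d,\dot x_j-\dot x_d)\to0$ uniformly. By (2), the state moves by at most $C|t-t'|+o(1)$ between times $t$ and $t'$. The runs thus remain in the larger ball until $\max(t_j,t_*)$. The Arzelà–Ascoli and Banach–Alaoglu theorems allow us to pass to the limit in (2). ∎

The constants in (5) do not depend on time. For a periodic reference, Corollary 1 therefore also applies to time windows that start at multiples of the period, provided the runs have stayed in the ball since time $0$.

Proposition 1 also yields a quantitative form of the conjecture of [1] for the full error $X=(q-q_d,\dot q-\dot q_d)$.

**Corollary 2 (Full-order ISS).** *Suppose $q_d$ is a uniformly locally exponentially stable solution of the zero dynamics. There are $C,\lambda,\delta>0$ such that every solution with $|X(0)|\le\delta$ and $k\varepsilon^2+1/k\le\delta$ satisfies*

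$$|X(t)|\le Ce^{-\lambda t}|X(0)|+C\,(k\varepsilon^2+1/k)\qquad\text{for all }t\ge0. \tag{7}$$

*Proof.* See App. A. ∎

### B. Corrugated Encoders

We now construct encoder errors that the training data cannot detect. Let $\mathcal D$ be any finite set of configurations, such as the training samples. Take a smooth $\chi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$, and set

$$\chi_N(q)=\chi(N|y|^2)\prod_{z\in\mathcal D}\chi(N|q-z|^2).$$

A *corrugation* is a family

$$h_k=\frac{\chi_N}{N\sqrt k}\sum_{i=1}^{I}a_i\,\sigma(N\psi_i)\,\mathbf e_1,\qquad N=\lceil k\log k\rceil , \tag{8}$$

with the following ingredients:

- The phases $\psi_i$ are smooth functions on an open set, defined modulo $2\pi$.
- The amplitudes $a_i$ are smooth and compactly supported in that set.
- The profile $\sigma$ is smooth and $2\pi$-periodic, and $\sigma'^2$ has mean one. If $I>1$, we take $\sigma=\sqrt2\sin$.

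Since $|d\chi_N|=O(N^{1/2})$ and $|d^2\chi_N|=O(N)$, we have

$$\sqrt k\,dh_k=\chi_N\sum_i a_i\sigma'(N\psi_i)\,\mathbf e_1\nabla\psi_i^\top+O(N^{-1/2}) \tag{9}$$

and $|d^2h_k|=O(Nk^{-1/2})$. Thus $k\varepsilon^2$ is bounded. By interpolation, $\|h_k\|_{C^{1,\beta}}=O(k^{-1/2}N^\beta)$, which tends to zero for every $\beta<\frac12$.

**Remark 1.** The error $h_k$ vanishes near $\mathcal D$ and near the submanifold $\{y=0\}$. With the decoder and the latent model unchanged, all data terms of the RO-LNN loss keep exactly their nominal values. So does the projection angle of [1], both at the samples and on the submanifold.

A curve in the domain of the phases is *nonresonant* if the numbers $|\dot\psi_i|=|\nabla\psi_i^\top\dot q|$ are nonzero and distinct at every time.

**Proposition 2 (Corrugations act as drag).** *In Corollary 1, suppose the encoders are given by (8) and the limit $q$ is nonresonant. Then, for almost every $t$ with $y(t)\ne0$,*

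$$\Delta[q]=-(G\dot q)_y,\qquad G=\sum_i a_i^2\,\nabla\psi_i\nabla\psi_i^\top . \tag{10}$$

*Proof sketch.* Because $N\gg k$, the plant cannot follow the oscillation, and $F$ reduces to $-k\,dh^\top dh\,\dot q$. Averaging gives (10). The complete proof is in App. B. ∎

### C. Exact Characterization of the Limit Motions

Fix $T>0$. Let $\mathcal L_\mu$ be the set of $C^1[0,T]$ limits of runs with $k_j\to\infty$ and $\limsup k_j\varepsilon_j^2\le\mu$, over all encoders. Our main result determines this set.

**Theorem 1 (Limit motions).**

*(a) For $\mu\ge0$, every $q\in\mathcal L_\mu$ is a lift with Lipschitz velocity that satisfies*

$$\Big\|\Delta[q]+\frac\mu2\,p\Big\|_{\mathcal V}\le\frac\mu2\,\|\dot q\|_M\qquad\text{almost everywhere.} \tag{11}$$

*(b) Let $\mu>0$ and let the reference be simple on $[0,T]$. Then every lift with Lipschitz velocity that satisfies (11) belongs to $\mathcal L_\mu$. The errors $h_j$ can be chosen to satisfy $k_j\varepsilon_j^2\le\mu$, to vanish near $\mathcal D\cup\{y=0\}$, and to tend to zero in $C^{1,\beta}$ for every $\beta<\frac12$.*

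*Proof sketch.* In the limit, the power $|w|^2/k$ dissipated by the feedback equals $-F^\top\dot q$. Together with $\|dh^\top w\|_*\le\varepsilon|w|$, this confines $F$ to the ball $\|F\|_*^2\le-\mu F^\top\dot q$, whose restriction to $\mathcal V$ is (11). Conversely, one nearly triangular corrugation with $\nabla\psi$ parallel to $F$ realizes any interior point of the ball. The complete proof is in App. C and D. ∎

**Corollary 3 (Lower bound in every system).** *Let the reference be simple on $[0,T]$.*

*(a) Every smooth lift belongs to $\mathcal L_\mu$ for some finite $\mu$.*

*(b) If $\Delta[q_d]=0$, there is $c>0$ with the following property. For every $\mu\in(0,1]$, there are runs with $k_j\to\infty$, $k_j\varepsilon_j^2\le\mu$, $X_j(0)\to0$ and $\lim|X_j(T)|\ge c\mu$.*

*Proof.* Condition (11) holds whenever $\|\Delta[q]\|_{\mathcal V}\le\frac\mu2(\|\dot q\|_M-\|p\|_{\mathcal V})$. By (3), the bracket has a positive lower bound on every $C^1$-bounded family of lifts. This gives (a). For (b), take $y=c_0\mu t^2\mathbf e_1$. Then $\|\Delta[q]\|_{\mathcal V}\le Cc_0\mu$, so (11) holds for a small $c_0$ independent of $\mu$. ∎

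The term $k\varepsilon^2$ in (7) thus has the right order whenever $\dot x_d(0)\neq0$. Moreover, for a simple reference, no bound on the full-order error that is uniform in the gain can depend on the encoder only through its data loss and an upper bound on its $C^1$ error. Indeed, by (a), arbitrarily large deviations occur with the nominal loss, vanishing encoder error and vanishing initial error. The latent error of these runs is $O(k^{-1/2})$ by (5).

**Remark 2.** For regulation, $\dot x_d=0$, and (11) becomes $\|\Delta\|_{\mathcal V}^2+\mu\,\Delta^\top\dot y\le0$. The limit force can then only dissipate energy. It can inject energy only when the reference moves.

### D. The Regularity Threshold

Next, we determine how well the encoder must converge for the nullspace force to disappear.

**Theorem 2 (Threshold at $C^{1,1/2}$).** *Let runs with $k_j\to\infty$ converge to $q$ in $C^1[0,T]$, and let $h_j\to0$ in $C^{1,\beta}$ on bounded sets. Then $q$ is a lift that solves the zero dynamics in each of the following cases:*

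*(a) $\beta=\frac12$ and $k_j\varepsilon_j^2$ is bounded;*

*(b) $\frac12<\beta\le1$, with no restriction on $k_j\varepsilon_j^2$.*

*For a simple reference, the conclusion fails for every $\beta<\frac12$, even with $k_j\varepsilon_j^2$ bounded.*

*Proof sketch.* The latent loop is a filter of bandwidth $k$, so a Hölder bound on $dh$ limits the feedback torque. Case (b) also uses Young's inequality. The last statement follows from Corollary 3(a) and Theorem 1(b). The complete proof is in App. E. ∎

## IV. Permanent Deviations for Periodic References

Theorem 1 concerns finite horizons. We now show that one static encoder can sustain the effect for all time.

Assume that $x_d$ has period $T_0$, has nonzero velocity, and traces an embedded closed curve once per period. Let $q^*=(x_d,y^*)$ be a smooth $T_0$-periodic lift such that either $y^*\equiv0$ or $y^*$ never vanishes. For a corrugation with large $k$, the map $x\mapsto x+h_k(x,y)$ is a diffeomorphism. Each initial nullspace state $z_0=(y(0),\dot y(0))$ then determines one run $q_k$.

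**Theorem 3 (Prescribed long-time motion).** *For every $R_0>0$ and every finite $\mathcal D$, there are a corrugation (8), a constant $C$ and a Lebesgue null set $Z\subset\mathbb R^{2m}$ with the following property. For each $z_0\notin Z$ with $|z_0|\le R_0$,*

$$|q_k(t)-q^*(t)|+|\dot q_k(t)-\dot q^*(t)|\le Ce^{-t/2}+o(1)\qquad(k\to\infty),$$

*uniformly in $t\ge0$. If $y^*\equiv0$, the set $Z$ is empty.*

*Proof sketch.* With $2m$ phases, the drag (10) reproduces a PD+ law about $q^*$ in all nullspace coordinates. A compactness argument extends the resulting Lyapunov estimate to infinite time. The complete proof is in App. F. ∎

No stability or reducibility assumption is made. Taking $y^*\equiv0$ gives practical tracking of all coordinates with the unchanged law (4), even if the zero dynamics are unstable. Taking $y^*$ large gives a permanent failure, even if they are stable. Both families of encoders converge to $\rho_0$ in $C^1$ and have its data loss.

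## V. Illustrative Example

Consider a unit mass and a decoupled damped oscillator,

$$\ddot x=\tau_x,\qquad \ddot y+\nu\dot y+\omega^2y=\tau_y,\qquad x_d=vt\ \text{ on }[0,T],$$

with $\nu,\omega,v>0$. This is an ideal case for model reduction. The nominal encoder is a Riemannian submersion, the submanifold $\{y=0\}$ is invariant and attracting, and the data loss vanishes on it.

Condition (11) reads

$$\Big|\ddot y+\Big(\nu+\frac\mu2\Big)\dot y+\omega^2y\Big|\le\frac\mu2\sqrt{v^2+\dot y^2}.$$

A constant offset $y$ is therefore a limit motion if and only if

$$|y|\le\frac{\mu v}{2\omega^2}.$$

The extreme offset is also approached from rest. The solution of $\ddot y+(\nu+\frac\mu2)\dot y+\omega^2y=\frac\mu2v$ with zero initial state is a limit motion for every $T$. It corresponds to a single diagonal corrugation with $\psi=x-y$ and $a^2=\mu/2$.

## VI. Discussion

We characterized the full-order motions that encoder errors can cause under high-gain latent PD+ control. The results leave the latent guarantees of [1] intact. They also do not contradict an ISS estimate in terms of unspecified disturbances, which is how Conjecture 1 of [1] is stated. They determine the worst-case size of the encoder-induced disturbance and show that the data loss does not control it.

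Two safeguards follow. One can keep $k\varepsilon^2$ small, and the bound (7) is minimized at $k=1/\varepsilon$. Alternatively, one can control the encoder error in $C^{1,\beta}$ with $\beta>\frac12$.

The analysis has several limitations. It is a worst-case analysis over smooth encoders, and we do not claim that a particular architecture or training procedure produces corrugations. The constructions are asymptotic. They use latent torques of order $\sqrt k$ and the unfiltered velocity feedback of (4). Filtering, saturation and other gain scalings may change the set of limit motions. The case $\beta=\frac12$ with unbounded $k\varepsilon^2$ remains open.

## Appendix

### A. Proof of Corollary 2: Full-order ISS

Let $p_d$ be the nullspace momentum of $q_d$, and set $z=(y,p-p_d)$. By (2), the zero dynamics take the form $\dot z=f_0(t,z)$, with a Jacobian that is bounded near $0$ uniformly in $t$. The converse Lyapunov theorem [16, Thm. 4.14] gives a function $V(t,z)$ near $z=0$ with

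$$c|z|^2\le V\le C|z|^2,\qquad |\partial_zV|\le C|z|,\qquad \partial_tV+\partial_zV\,f_0\le-c|z|^2 .$$

In closed loop,

$$\dot z=f_0(t,z)+O(|x-x_d|+|\dot x-\dot x_d|+|F|).$$

We use (5), together with $\iota\le C|X(0)|$ and $2\varepsilon\le k\varepsilon^2+1/k$. For some $\lambda\in(0,c)$, this gives

$$D^+\sqrt V\le-\lambda\sqrt V+C|X(0)|\,(e^{-ct}+k\varepsilon e^{-ckt})+C(k\varepsilon^2+1/k).$$

Integration gives (7) for $z$, because $\int_0^te^{-\lambda(t-t')}k\varepsilon e^{-ckt'}dt'\le C\varepsilon e^{-\lambda t}$. Equations (2) and (5) then give (7) for $X$. For small $\delta$, this bound keeps the solution inside the region where the estimates hold. ∎

### B. Proof of Proposition 2: Averaging of Corrugations

**Reduction of the force.** Set $\tilde s=s+kWh_k$. By (6) and $w=-k(s+\dot h_k)$,

$$\dot{\tilde s}=-kW\tilde s+k^2W^2h_k+k\dot Wh_k+O(1).$$

We have $|h_k|\le C/(N\sqrt k)$ and $\tilde s(0)=O(k^{-1/2})$. Hence

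$$\sqrt k\,|s(t)|\le C\big(e^{-ckt}+k/N+k^{-1/2}\big).$$

Now write

$$F_k=dh_k^\top\check\tau_{\rm FF}-k\,dh_k^\top s-k\,dh_k^\top dh_k\,\dot q_k .$$

The first two terms tend to zero in $L^1$ on time windows of bounded length. By (9), the third equals

$$-\chi_N^2\sum_{i,l}a_ia_l\,\sigma'(N\psi_i)\sigma'(N\psi_l)\,\nabla\psi_i\nabla\psi_l^\top\dot q_k+o(1).$$

**The cutoff.** Nonresonance implies $\dot q\ne0$, so $q$ meets $\mathcal D$ at finitely many times. Thus $\chi_N(q_k(t))\to1$ for almost every $t$ with $y(t)\ne0$.

**The oscillations.** Suppose $\phi_k\to\phi$ in $C^1$ with $\dot\phi\ne0$, and let $\Sigma$ be continuous and periodic with mean zero. Then $\Sigma(N\phi_k)\dot\phi_k$ is bounded and is the derivative of a function of size $O(1/N)$. It therefore tends to zero weakly-$*$. Since $1/\dot\phi_k$ converges uniformly, $\Sigma(N\phi_k)$ also tends to zero weakly-$*$.

For $i=l$, we apply this fact with $\Sigma=\sigma'^2-1$. For $i\ne l$, we apply it to both terms of

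$$\sigma'(N\psi_i)\sigma'(N\psi_l)=\cos N(\psi_i+\psi_l)+\cos N(\psi_i-\psi_l),$$

whose phases have nonzero derivatives by nonresonance. The remaining factors converge uniformly. Hence the weak limit of $F_k$ equals $-G\dot q$ on $\{t:y(t)\ne0\}$. ∎

### C. Proof of Theorem 1, Part 1: Necessity

By Corollary 1, $q$ is a lift with Lipschitz velocity. Along a subsequence, $F_j$ converges weakly-$*$ to some $F$ with $F_y=\Delta[q]$. The forces $\hat F_j=dh_j^\top w_j$ differ from $F_j$ by $O(\varepsilon_j)$ and have the same limit.

We drop the index $j$ and set $H=\frac12s^\top W^{-1}s$, so that $H=O(1/k)$. By (6), $\dot H=s^\top w+O(k^{-1/2})$. Substituting $s=-w/k-dh\,\dot q$ yields

$$\frac{|w|^2}{k}+\hat F^\top\dot q=-\dot H+O(k^{-1/2}).$$

Fix $\mu'>\mu$. For large $j$, we have $\|\hat F\|_*^2\le\varepsilon^2|w|^2\le\mu'|w|^2/k$, and therefore

$$\frac1{\mu'}\|\hat F\|_*^2+\hat F^\top\dot q\le-\dot H+O(k^{-1/2}).$$

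Integrate against a nonnegative smooth function with compact support in $(0,T)$. The right side tends to zero after an integration by parts. On the left, $M(q_j)$ and $\dot q_j$ converge uniformly, and the quadratic term is weakly lower semicontinuous. Passing to the limit and letting $\mu'\downarrow\mu$, we obtain

$$\|F\|_*^2+\mu F^\top\dot q\le0\qquad\text{almost everywhere.}$$

Completing the square gives $\|F+\frac\mu2M\dot q\|_*\le\frac\mu2\|\dot q\|_M$. Restriction to $\mathcal V$ gives (11). ∎

### D. Proof of Theorem 1, Part 2: Sufficiency

**Regularization.** Since $\dot q\ne0$, condition (11) can be written as

$$\Delta[q]=\frac\mu2\Big(\|\dot q\|_M\,M_{yy}^{1/2}u(t)-p\Big),$$

with $u$ measurable and $|u|\le1$. This is a second-order equation for $y$ that is smooth in $(t,y,\dot y)$ for fixed $u$ and affine in $u$.

Approximate $u$ in $L^1$ by smooth functions of norm less than one. By Gronwall's inequality, the corresponding solutions approximate $q$ in $C^1$. They are smooth and satisfy (11) strictly. Strictness persists when a small constant vector is added to $y$. By Sard's theorem, this vector can be chosen so that $0$ is a regular value of the first component of $y$.

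By a diagonal argument, it now suffices to treat a smooth lift $q$ that satisfies (11) strictly and has $(y,\dot y)\ne0$ throughout. In the diagonal sequence we require $\|h_j\|_{C^{1,1/2-1/j}}\le1/j$ for $j\geq3$.

**Choice of the force.** For $a\in\mathbb R^m$, let $Ea=M\,(0,M_{yy}^{-1}a)$. Then $(Ea)_y=a$ and $\|Ea\|_*=\|a\|_{\mathcal V}$. Define

$$F^\circ=E\Big(\Delta[q]+\frac\mu2p\Big)-\frac\mu2M\dot q,\qquad b=-\dot q^\top F^\circ .$$

Then $F^\circ_y=\Delta[q]$. The strict form of (11) gives $\|F^\circ\|_*^2<\mu b$, and in particular $b>0$. The covector $\xi=-F^\circ/b$ satisfies $\xi^\top\dot q=1$.

**Choice of the corrugation.** Extend $q$, $\xi$ and $b$ smoothly a little beyond $[0,T]$. Since the reference is simple, $q$ is an embedded arc. Near it, there is a smooth function $\vartheta$ with $\vartheta(q(t))=t$. Set

$$\psi(z)=\vartheta(z)+\xi(\vartheta(z))^\top\big(z-q(\vartheta(z))\big).$$

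On the arc, $\nabla\psi=\xi+(1-\xi^\top\dot q)\nabla\vartheta=\xi$.

Let $a$ be $\sqrt{b\circ\vartheta}$ multiplied by a cutoff with values in $[0,1]$ that equals one near the arc. On the arc,

$$-G\dot q=F^\circ,\qquad \dot\psi=1,\qquad a^2\|\nabla\psi\|_*^2=\|F^\circ\|_*^2/b<\mu .$$

Thus $q$ solves (10). With a thin enough cutoff, $a^2\|\nabla\psi\|_*^2\le\mu'$ holds everywhere for some $\mu'<\mu$. Choose $\sigma$ to be a smoothed triangular wave, normalized so that $\sigma'^2$ has mean one, with $\max\sigma'^2<\mu/\mu'$. By (9), $k\varepsilon^2\le\mu$ for large $k$.

Finally, add $q(0)$ to $\mathcal D$. The closed-loop solution $q_k$ with the initial state of $q$ is then a run.

**Convergence.** Consider a closed tube of small radius around $(q(t),\dot q(t))$ on which $\dot\psi>0$ and $(y,\dot y)\ne0$. Suppose that, along a sequence $k\to\infty$, the run first reaches the boundary of the tube at a time $t_k\le T$.

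Corollary 1 gives a limit lift $\bar q$ that stays in the tube and reaches its boundary. It is nonresonant, and the zeros of $\bar y$ are isolated. By Proposition 2, it solves (10) almost everywhere. But $q$ solves the same smooth equation with the same initial state, so $\bar q=q$. This is a contradiction.

Since the radius is arbitrarily small, $q_k\to q$ in $C^1[0,T]$. The remaining properties of the encoders were shown in Sec. III-B. ∎

### E. Proof of Theorem 2: The Regularity Threshold

We drop the index $j$. Let $[\cdot]_\beta$ denote the Hölder seminorm in time, and let $\delta\to0$ be the $C^{1,\beta}$ norm of $h$ on a ball containing the runs. Set

$$B(t)=dh_{q(t)},\qquad A=J+B,\qquad \tilde W=AM^{-1}A^\top,\qquad r=\dot{\check e}+P\check e .$$

Since $\dot q$ is bounded, $\|B\|_\infty+[B]_\beta\le C\delta$. Hence $cI\preceq\tilde W\preceq CI$. We have $w=-kr$, $r(0)=0$, and

$$\ddot q=M^{-1}A^\top w+O(1),\qquad \dot r=-k\tilde Wr+\dot R,\qquad \dot R=\dot B\dot q+O(1), \tag{12}$$

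where the second equation and $R(0)=0$ define $R$.

Let $\Phi$ be the transition matrix of $-k\tilde W$. Variation of constants and an integration by parts give

$$r(t)=\Phi(t,0)R(t)+\int_0^t\partial_{t'}\Phi(t,t')\,\big(R(t)-R(t')\big)\,dt' . \tag{13}$$

Here $|\Phi|\le e^{-ck(t-t')}$ and $|\partial_{t'}\Phi|\le Cke^{-ck(t-t')}$. Each term $K|t-t'|^\alpha$ in a bound on the increments of $R$ therefore contributes at most $CKk^{-\alpha}$ to $|r|$.

**Case (a).** By Proposition 1, $q$ is a lift in the limit, $|\ddot q|\le C\sqrt k$ and $|B|\le C/\sqrt k$. Integrating $\dot B\dot q$ by parts gives

$$|R(t)-R(t')|\le C\big(\delta|t-t'|^{1/2}+|t-t'|\big).$$

By (13), $|w|\le C(\delta\sqrt k+1)$. Thus $|F|\le C(\delta+k^{-1/2})\to0$, and (2) passes to the limit with $\Delta=0$.

**Case (b).** For $\beta>\frac12$, Young's inequality [15] on $[0,T]$ states that

$$\Big[\int_0^{\,\cdot}U\,dY\Big]_\beta\le C\big(\|U\|_\infty+[U]_\beta\big)[Y]_\beta .$$

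Let $\Lambda=[\dot q]_\beta$, which is finite for each run. Young's inequality, (12) and (13) give

$$[R]_\beta\le C(1+\delta\Lambda),\qquad \|r\|_\infty\le Ck^{-\beta}[R]_\beta .$$

Set $Y=r-R$, so that $\dot Y=\tilde Ww$. For time increments of at most $1/k$, we use $|\dot Y|\le Ck\|r\|_\infty$. For larger increments, we use $Y=r-R$ directly. Both cases give $[Y]_\beta\le C[R]_\beta$.

By (12), $\dot q$ equals $\int M^{-1}A^\top\tilde W^{-1}dY$ plus a uniformly Lipschitz function. The integrand is bounded in $C^\beta$, so Young's inequality yields $\Lambda\le C(1+\delta\Lambda)$. For small $\delta$, it follows that $\Lambda$, $[R]_\beta$ and $[Y]_\beta$ are bounded.

Consequently, $r\to0$ and $\check e\to0$ uniformly, so the limit is a lift. Finally,

$$\int_0^tF\,dt'=\int_0^tB^\top\tilde W^{-1}dY+O(\delta)=O(\delta).$$

The integrated form of (2) passes to the limit with $\Delta=0$.

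**Failure below $\frac12$.** Choose any smooth lift with $\Delta\not\equiv0$. By Corollary 3(a) and Theorem 1(b), it is a limit of runs with $k_j\varepsilon_j^2$ bounded and $h_j\to0$ in $C^{1,\beta}$ for all $\beta<\frac12$. ∎

### F. Proof of Theorem 3: Periodic References

**Target dynamics.** Define

$$\eta=y-y^*(t),\qquad \zeta=\dot\eta+\eta,\qquad S=|\eta|^2+|\zeta|^2,\qquad \Delta^*=\Delta[q^*].$$

Choose $S_0$ strictly larger than $S(0)$ for all $|z_0|\le R_0$. For lifts, consider the equation

$$\Delta[q]=\Delta^*(t)-\gamma\zeta . \tag{14}$$

On $\{S\le S_0\}$, it gives

$$\dot\eta=\zeta-\eta,\qquad \dot\zeta=-\gamma M_{yy}^{-1}\zeta+O(|\eta|+|\zeta|),$$

with a remainder independent of $\gamma$. For a large fixed $\gamma$, we obtain

$$\dot S\le-2|\eta|^2-c\gamma|\zeta|^2+C|\zeta|(|\eta|+|\zeta|)\le-S. \tag{15}$$

**Realization by a corrugation.** Near the closed curve, take a smooth function $\vartheta(x)\in\mathbb R/T_0\mathbb Z$ with $\vartheta(x_d(t))=t$. Set

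$$\hat\eta(q)=y-y^*(\vartheta(x)),\qquad \kappa(q)=\hat\eta(q)-\Delta^*(\vartheta(x))/\gamma .$$

Number the pairs $(l,\pm)$, $l=1,\dots,m$, by $i=1,\dots,2m$. For a large integer multiple $L$ of $2\pi/T_0$, define

$$\psi_i=i\,(\hat\eta_l\pm L\vartheta),\qquad a_i^2=\frac{\gamma}{2i^2}\Big(1\pm\frac{\kappa_l}L\Big).$$

We cut the amplitudes off outside a neighborhood of the compact set of configurations of lifts with $S\le S_0$. They are smooth for large $L$, and the phases are well defined modulo $2\pi$.

Along such lifts, $\dot\psi_i=i(\dot\eta_l\pm L)$. They are therefore nonresonant once $L>4m\max_{S\le S_0}|\dot\eta|$. Moreover,

$$(G\dot q)_{y_l}=\sum_\pm\frac\gamma2\Big(1\pm\frac{\kappa_l}L\Big)(\dot\eta_l\pm L)=\gamma(\dot\eta_l+\kappa_l).$$

Thus (10) coincides with (14).

**The exceptional set.** If $y^*\equiv0$, let $Z=\emptyset$. Otherwise, let $Z$ consist of the initial states whose solution of (14) passes through $(y,\dot y)=0$ at some time $t\geq0$. Flowing backward from $(0,0)$ at time $t$ parametrizes $Z$ smoothly by the single variable $t$. Hence $Z$ is a null set in $\mathbb R^{2m}$.

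Consider a limit lift from Corollary 1 with $S\le S_0$. It satisfies $\dot S\le-S$ almost everywhere in each of the following cases.

1. *The target is $y^*\equiv0$.* Where $y\ne0$, Proposition 2 and (15) apply. At almost every time with $y=0$, we also have $\dot y=0$, and hence $S=\dot S=0$.
2. *The target never vanishes, and the lift starts at $z_0\notin Z$.* Until $(y,\dot y)$ first vanishes, the zeros of $y$ are isolated, so the lift solves (14). By the definition of $Z$, that first time never occurs.
3. *The target never vanishes, and $S<\min|y^*|^2$ throughout.* Then $y\ne0$, so Proposition 2 applies almost everywhere.

**Finite times.** Let $S_k$ denote $S$ along $q_k$. While $S_k\le S_0$, Proposition 1 keeps the run in a fixed ball and gives

$$|x_k-x_d|+|\dot x_k-\dot x_d|=O(k^{-1/2}), \tag{16}$$

uniformly in time.

For each fixed $T$ and large $k$, we claim that $S_k(t)<S_0e^{-t}$ on $[0,T]$. Otherwise, stop the runs at the first time of equality. Corollary 1 gives a limit with $S(t_*)=S_0e^{-t_*}$. Case 1 or 2 gives $S(t_*)\le S(0)e^{-t_*}<S_0e^{-t_*}$, a contradiction.

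**Infinite time.** Fix $S_1\in(0,S_0)$, with $S_1<\min|y^*|^2$ if $y^*$ never vanishes. Choose $T$ such that $S_0e^{-(T-2T_0)}<S_1$.

Suppose that, along a sequence $k\to\infty$, the function $S_k$ first returns to $S_1$ at a time $t_k>T$. Shift time by a multiple of $T_0$ so that $t_k\in[T_0,2T_0)$. On the shifted window $[0,t_k]$, we have $S_k\le S_1$. Corollary 1 then gives a limit lift with $S\le S_1$ and $S(t_*)=S_1$ for some $t_*\ge T_0$. Case 1 or 3 gives $S(t_*)\le e^{-T_0}S_1$, a contradiction.

For large $k$, the run therefore exists for all time and satisfies $S_k(t)\le\max(S_0e^{-t},S_1)$. Since $S_1$ is arbitrarily small, this estimate and (16) prove the theorem. ∎
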